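\documentclass{amsart}

\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{cor}[lemma]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\bfx}{\bm{x}}
\newcommand{\bfy}{\bm{y}}
\newcommand{\bfz}{\bm{z}}
\newcommand{\bfu}{\bm{u}}
\newcommand{\bfv}{\bm{v}}
\newcommand{\bfw}{\bm{w}}
\newcommand{\bfb}{\bm{b}}
\newcommand{\bfe}{\bm{e}}
\newcommand{\bfZ}{\bm{Z}}
\newcommand{\bfzero}{\bm{0}}
\newcommand{\bfone}{\bm{1}}

\begin{document}

\title{The Isometries of the Space of $D$-Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
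A $D$-norm describes the dependence structure of a max-stable distribution.
The $D$-norms on $\R^d$ form a metric space under the Wasserstein distance of
order one between their normed generators. We first show that for $d\ge 3$
this space is locally rigid: every isometry between connected open subsets is
a permutation of the coordinates. An arbitrarily small ball around a $D$-norm,
viewed as an abstract metric space with a marked center, thus determines the
$D$-norm up to the order of its coordinates. This holds for every ground
metric that generates the usual topology of the simplex. Next we determine the
isometry group for $d=2$ and the $L_1$ ground metric. It has four elements,
among them a Legendre transform that exchanges independence and complete
dependence. The method also yields the isometric rigidity of the full
Wasserstein space of order one over connected manifolds and separable normed
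spaces of dimension at least two.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $\bfZ=(Z_1,\dots,Z_d)$, $d\ge2$, be a random vector whose components are
nonnegative and have mean one. Then
\[
\norm{\bfx}_D:=E\Big(\max_{1\le i\le d}\abs{x_i}Z_i\Big),\qquad \bfx\in\R^d,
\]
is the \emph{$D$-norm} with \emph{generator} $\bfZ$. The formula
$G(\bfx)=\exp(-\norm{\bfx}_D)$, $\bfx\le\bfzero$, puts these norms in
one-to-one correspondence with the max-stable distribution functions (df) that
have standard negative exponential margins; see \citet{falk19}. The two
extreme cases are
\begin{enumerate}
\item $\norm\cdot_\infty$, which corresponds to completely dependent margins,
\item $\norm\cdot_1$, which corresponds to independent margins.
\end{enumerate}

Every $D$-norm has a generator with values in the simplex
$S_d:=\{\bfx\ge\bfzero:\norm{\bfx}_1=d\}$, and the distribution of this normed
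generator is unique. We do not distinguish between the norm and this
distribution. The set $\D_d$ of all $D$-norms on $\R^d$ then consists of the
probability measures on $S_d$ with mean $\bfone=(1,\dots,1)$, and convex
combinations of norms are mixtures of measures. \citet{afz15} turned $\D_d$
into a metric space by setting
\[
d_W(P,Q):=\inf\set{E\big(\norm{\bfZ-\bfZ'}_1\big):\ \bfZ\sim P,\ \bfZ'\sim Q}.
\]
Wasserstein distances between such angular distributions have since served as
loss functions \citep{jw20,zhang23}, as bounds for distances between
max-stable laws \citep{hash25} and as dissimilarities in cluster analysis
\citep{grs26}.

How much of a $D$-norm does this metric retain? Its topology retains nothing.
By \citet{keller31}, each $\D_d$ is homeomorphic to the Hilbert cube, and any
$D$-norm can be moved to any other one by a homeomorphism. The metric itself
cannot see the order of the coordinates: \citet{afz15} let a doubly stochastic
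matrix $M$ act on $\D_d$ by sending the distribution $P$ of $\bfZ$ to the
distribution $M_*P$ of $M\bfZ$, and this map is an isometry if $M$ is a
permutation matrix. We prove that for $d\ge3$ nothing else is lost, even if
the metric is known only on a small ball.

The choice of the $L_1$-distance turns out to be irrelevant. Let $S$ be either
$S_d$ or its relative interior. A \emph{ground metric} is any metric $\varrho$
on $S$ that generates the usual topology. Examples are the metrics induced by
norms, their powers with exponent in $(0,1)$, and Aitchison's log-ratio metric
on the open simplex. We write $\D_d(\varrho)$ for the set of those $P\in\D_d$
which are concentrated on $S$ and satisfy
$\int\varrho(\bfx,\bfone)\,P(d\bfx)<\infty$. This set carries the metric
$d_\varrho(P,Q):=\inf E(\varrho(\bfZ,\bfZ'))$.

\begin{theorem}\label{thm:main}
Let $d\ge3$ and $d'\ge2$, and let $\varrho$, $\varrho'$ be ground metrics in
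these dimensions. Let $\Phi$ be an isometry from a nonempty connected open
subset $U$ of $\D_d(\varrho)$ onto an open subset of $\D_{d'}(\varrho')$. Then
$d'=d$, and there is a permutation matrix $M$ such that
\[
\Phi(P)=M_*P,\quad P\in U,\qquad\text{and}\qquad
\varrho'(M\bfx,M\bfy)=\varrho(\bfx,\bfy),\quad \bfx,\bfy\in S.
\]
\end{theorem}

The study of isometries of Wasserstein spaces goes back to \citet{kloe10}. For
the order one they were determined over the line and the unit interval, over
Hilbert spaces, and over tori and spheres by \citet{gtv20,gtv22,gtv23}, over
certain Carnot groups by \citet{btv23}, and over the plane with the sup-norm
by \citet{bktv24}. Recent contributions include \citet{bsv26}, \citet{lenze26}
and the preprints \citeauthor{pre1}, \citeauthor{pre2} and \citeauthor{pre3}.
As far as we know, this literature deals with global isometries of spaces
without a constraint on the mean, and the Dirac measures play a central role
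in it. The space $\D_d$ contains only one Dirac measure, and a typical small
ball contains none. Nor does the theorem of \citet{mank72} on isometries of
convex sets apply, since it requires interior points in the surrounding normed
space.

In Section \ref{sec:midpoints} we recover mixtures of $D$-norms from the
metric. The reason this is possible for $d\ge3$ is that mass can then be sent
through the simplex along two disjoint routes. In Section \ref{sec:affine} we
determine the affine homeomorphisms between open convex sets of $D$-norms and
deduce Theorem \ref{thm:main}. The theorem fails for $d=2$. In Section
\ref{sec:bivariate} we find all global isometries of $(\D_2,d_W)$, one of
which exchanges $\norm\cdot_1$ and $\norm\cdot_\infty$. Section \ref{sec:full}
records what the method gives for full Wasserstein spaces. Local isometries
for $d=2$ and Wasserstein distances of order greater than one are not treated.

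\section{Convex Midpoints of $D$-Norms}\label{sec:midpoints}

Fix a ground metric $\varrho$ and put $\D:=\D_d(\varrho)$. For a finite signed
measure $\mu$ on $S$ with total mass zero and finite first moment let
\[
\norm\mu_\varrho:=\sup\set{\int f\,d\mu:\ f\text{ is $1$-Lipschitz with respect to }\varrho}.
\]
The Kantorovich--Rubinstein theorem states that
$d_\varrho(P,Q)=\norm{P-Q}_\varrho$; it holds over every separable metric
space, see \citet[Theorem 11.8.2]{dudley02}. In particular, balls in $\D$ are
convex. Convergence with respect to $d_\varrho$ implies weak convergence.

For a finite set $F\subset S$ we denote by $\cM(F)$ the space of signed
measures $\mu$ on $F$ with $\int\bfx\,\mu(d\bfx)=\bfzero$. Summing the
coordinates shows that these measures have total mass zero. Let $\cM$ be the
union of all $\cM(F)$. We call a measure \emph{discrete} if its support is
finite. A \emph{frame} is a set of points
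\[
\bfb_i=\bfone+c\,(d\bfe_i-\bfone),\qquad 1\le i\le d,
\]
where $c\in(0,1)$ and $\bfe_i$ is the $i$-th unit vector. It is a basis of
$\R^d$, and its convex hull is a neighborhood of $\bfone$ in $S_d$.

\begin{lemma}\label{lem:discrete}
Every finite subset of $S$ that contains a frame is the support of an element
of $\D$. For every finite $G\subset S$, the discrete $P\in\D$ with $P(G)=0$
are dense in $\D$.
\end{lemma}

\begin{proof}
Fix a frame, a number $\lambda\in(0,1)$ and a discrete probability measure $Q$
with mean $\bm m$. If $(1-\lambda)\norm{\bm m-\bfone}_1/\lambda$ is small
enough, there is a probability measure $N$ whose support is the frame and for
which $(1-\lambda)Q+\lambda N\in\D$. For the first assertion let $Q$ be
uniform on the given set and let $\lambda$ be close to one. For the second
choose a frame disjoint from $G$, then a small $\lambda$, and finally a
discrete $Q$ on $S\setminus G$ that is sufficiently close to the measure to be
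approximated.
\end{proof}

Let $B\subset\D$. We call $H\in\D$ a \emph{convex midpoint} of $P$ and $Q$
relative to $B$ if
\begin{equation}\label{eq:midpoint}
d_\varrho(H,R)\le\tfrac12\big(d_\varrho(P,R)+d_\varrho(Q,R)\big),\qquad R\in B.
\end{equation}
This is the inequality by which \citet{taka70} defined convexity in metric
spaces. The mixture $(P+Q)/2$ satisfies it, and we will construct many pairs
for which nothing else does. To this end we test \eqref{eq:midpoint} against
norming functionals, an idea used by \citet{figiel68} for isometric embeddings
of normed spaces. The next lemma supplies the functionals.

Recall that a $1$-Lipschitz function $f$ on a finite set $A\subset S$ has the
smallest and the largest $1$-Lipschitz extension
\[
f^-(\bfy)=\max_{\bfu\in A}\big(f(\bfu)-\varrho(\bfu,\bfy)\big),\qquad
f^+(\bfy)=\min_{\bfu\in A}\big(f(\bfu)+\varrho(\bfu,\bfy)\big).
\]

\begin{lemma}\label{lem:routes}
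Let $d\ge3$, let $F_0\subset S$ be finite with at least two points, and let
$\sigma\in\cM(F_0)$. There are disjoint finite sets
$A_1,A_2\subset S\setminus F_0$, $1$-Lipschitz functions $f_j$ on
$F_0\cup A_j$ and measures $\tau_j\in\cM(F_0\cup A_j)$ such that, for $j=1,2$,
\begin{enumerate}
\item[(i)] $\int f_j\,d(\tau_j\pm\sigma)=\norm{\tau_j\pm\sigma}_\varrho$ for
both signs,
\item[(ii)] $f_j=0$ on $F_0$ and $f_j>0$ on $A_j$,
\item[(iii)] $f_j^-<f_j^+$ on $A_{3-j}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: two disjoint routes.} Take a linear functional that is injective
on $F_0$ and number the points $\bfx_1,\dots,\bfx_n$ of $F_0$ by increasing
value. The level set halfway between $\bfx_k$ and $\bfx_{k+1}$ meets $S$ in a
convex set of dimension $d-2\ge1$. Pick two points in it and join each of them
to $\bfx_k$ and to $\bfx_{k+1}$ by line segments. We obtain arcs
$\gamma_{1k},\gamma_{2k}$, $1\le k<n$, with the following property:
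\begin{equation}\label{eq:arcs}
\begin{gathered}
\gamma_{jk}\text{ runs from }\bfx_k\text{ to }\bfx_{k+1}
\text{ and contains no other point of }F_0,\\
\text{and different arcs meet only in }F_0.
\end{gathered}
\end{equation}
Choose two disjoint closed Euclidean balls $K_1,K_2\subset S$ of dimension
$d-1$, with centers $\bfw_1,\bfw_2$, which meet none of the arcs.

From now on all distances refer to $\varrho$. Let $r>0$ be so small that the
points of $F_0$ are more than $2r$ apart, and that each $\bfx_l$ has distance
greater than $r$ from $K_1\cup K_2$ and from every arc that does not contain
it. Of $\gamma_{jk}$ keep only the piece $\gamma_{jk}'$ between the last point
within distance $r$ of $\bfx_k$ and the first subsequent point within distance
$r$ of $\bfx_{k+1}$. Its endpoints have distance exactly $r$ from $\bfx_k$ and
$\bfx_{k+1}$, respectively. The sets
\[
\Gamma_j:=K_j\cup\bigcup_{k<n}\gamma_{jk}',\qquad j=1,2,
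\]
are compact and disjoint, and they have distance at least $r$ from $F_0$. Fix
$\eta$ with $0<\eta<\min(r,\varrho(\Gamma_1,\Gamma_2))$.

\emph{Step 2: the functions.} Fix $j$. Let $E\subset\Gamma_j$ be a finite set
that contains $\bfw_j$ and the endpoints of all $\gamma_{jk}'$, and that
satisfies $\varrho(\bfu,E)\le\eta$ for $\bfu\in\Gamma_j$. Put
\[
f:=0\quad\text{on }F_0,\qquad f:=r-\varrho(\cdot,E)\quad\text{on }\Gamma_j.
\]
Then $r-\eta\le f\le r$ on $\Gamma_j$. As $\varrho(F_0,\Gamma_j)\ge r$, the
function $f$ is $1$-Lipschitz on $F_0\cup\Gamma_j$. Call an ordered pair
$(\bfu,\bfv)$ of distinct points \emph{tight} if
$f(\bfu)-f(\bfv)=\varrho(\bfu,\bfv)$. A pair is tight whenever
$\bfv\in\Gamma_j\setminus E$ and $\bfu$ is a point of $E$ nearest to $\bfv$.
Moreover, the endpoints of $\gamma_{jk}'$ form tight pairs with $\bfx_k$ and
$\bfx_{k+1}$, respectively.

For each $k$ consider the closed cells
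\[
\set{\bfv\in\gamma_{jk}':\ \varrho(\bfv,\bfu)=\varrho(\bfv,E)},\qquad \bfu\in E.
\]
They cover the connected set $\gamma_{jk}'$. Hence the cells of its two
endpoints are linked by a chain of cells in which consecutive members
intersect. Select one point from each of these intersections. Select also the
points $\bfv_i=\bfw_j+c\,(d\bfe_i-\bfone)$, $1\le i\le d$, where $c>0$ is so
small that they lie in $K_j$ and have $\bfw_j$ as their nearest point in $E$.
Let $A_j$ consist of $E$ and all selected points, and let $f_j$ be the
restriction of $f$ to $F_0\cup A_j$.

Property (ii) is clear. Let $\bfy\in\Gamma_{3-j}$. Then
$f_j(\bfu)+\varrho(\bfu,\bfy)\ge r$ holds for $\bfu\in F_0$ and, by the choice
of $\eta$, for $\bfu\in A_j$. On the other hand, $f_j\le r$ and
$\bfy\notin F_0\cup A_j$. Thus $f_j^-(\bfy)<r\le f_j^+(\bfy)$, which gives
(iii).

\emph{Step 3: the measures.} The tight pairs are the edges of a finite graph
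on $F_0\cup A_j$. By Step 2, all points of $F_0$ lie in one component of this
graph if orientations are ignored. Since $\sigma$ has total mass zero, we can
write
\[
\sigma=\sum_{(\bfu,\bfv)\text{ tight}}s_{\bfu\bfv}\,(\delta_{\bfu}-\delta_{\bfv})
\]
with real coefficients. Set
$\tau_j:=\sum t_{\bfu\bfv}(\delta_{\bfu}-\delta_{\bfv})$, summed over the same
pairs, with $t_{\bfu\bfv}\ge\abs{s_{\bfu\bfv}}$. Every vector with coordinate
sum zero is a nonnegative combination of the vectors $\bfw_j-\bfv_i$. By
increasing the coefficients of the tight pairs $(\bfw_j,\bfv_i)$ we can
therefore achieve $\int\bfx\,\tau_j(d\bfx)=\bfzero$. All numbers
$t_{\bfu\bfv}\pm s_{\bfu\bfv}$ are nonnegative, and so
\[
\norm{\tau_j\pm\sigma}_\varrho
\le\sum(t_{\bfu\bfv}\pm s_{\bfu\bfv})\,\varrho(\bfu,\bfv)
=\int f_j^+\,d(\tau_j\pm\sigma)\le\norm{\tau_j\pm\sigma}_\varrho .
\]
This is (i).
\end{proof}

\begin{prop}\label{prop:unique}
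In the setting of Lemma \ref{lem:routes} put $F:=F_0\cup A_1\cup A_2$. Let
$B\subset\D$ be open and let $L\in B$ have support $F$. Then, for all
sufficiently small $\varepsilon>0$, the only convex midpoint of
$L-\varepsilon\sigma$ and $L+\varepsilon\sigma$ relative to $B$ is $L$.
\end{prop}

\begin{proof}
We first add finitely many test measures to $\tau_1$ and $\tau_2$. The
$1$-Lipschitz functions on $F_0$ that vanish at a given point form a polytope.
Hence there is a finite set $V$ of $1$-Lipschitz functions on $S$ with
\begin{equation}\label{eq:polyhedral}
\norm\tau_\varrho=\max_{g\in V}\int g\,d\tau,\qquad \tau\in\cM(F_0).
\end{equation}
Take $V$ minimal. Then each $g\in V$ is the only maximizer for some
$\tau_g\in\cM(F_0)$. After multiplying $\tau_g$ by a large constant, $g$ is
also a maximizer for $\tau_g\pm\sigma$.

Let $\varepsilon$ be so small that $L\pm\varepsilon\tau\in B$ for
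$\tau=\sigma,\tau_1,\tau_2$ and for $\tau=\tau_g$, $g\in V$. Let $H$ be a
convex midpoint of $L\pm\varepsilon\sigma$ and put $\mu:=H-L$. Suppose that
$\tau$ is one of the test measures, and that $f$ is a $1$-Lipschitz function
on $S$ with $\int f\,d(\tau\pm\sigma)=\norm{\tau\pm\sigma}_\varrho$. Then
\eqref{eq:midpoint} with $R=L-\varepsilon\tau$ gives
\[
\int f\,d\mu+\varepsilon\int f\,d\tau\le d_\varrho(H,R)
\le\frac\varepsilon2\big(\norm{\tau-\sigma}_\varrho+\norm{\tau+\sigma}_\varrho\big)
=\varepsilon\int f\,d\tau .
\]
The same argument applies to $-f$ and $-\tau$. Consequently,
\begin{equation}\label{eq:tests}
\int f\,d\mu=0\quad\text{if $f\in V$, or if $f$ is a $1$-Lipschitz extension of $f_1$ or $f_2$.}
\end{equation}

Let $\bfy\in A_{3-j}$ and choose $c$ with $f_j^-(\bfy)<c<f_j^+(\bfy)$. For
$t\ge0$ the function
\[
g_t:=\max\Big(f_j^-,\ \min\big(f_j^+,\ c+(t-\varrho(\cdot,\bfy))_+\big)\Big)
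\]
is a $1$-Lipschitz extension of $f_j$. For small $t$ we have
$g_t-g_0=(t-\varrho(\cdot,\bfy))_+$, and \eqref{eq:tests} yields
$\int(1-\varrho(\cdot,\bfy)/t)_+\,d\mu=0$. Letting $t\downarrow0$ we obtain
$\mu(\{\bfy\})=0$.

Thus $\mu$ vanishes on $A_1\cup A_2$. Outside of $F$ it coincides with $H$, so
$\mu$ is nonnegative on $S\setminus F_0$. By (ii), the function $f_1^+$
vanishes on $F_0$ and is positive elsewhere. Since $\int f_1^+\,d\mu=0$, the
measure $\mu$ is concentrated on $F_0$, that is, $\mu\in\cM(F_0)$. Now
\eqref{eq:polyhedral} and \eqref{eq:tests} imply $\mu=0$.
\end{proof}

The auxiliary points in $A_1\cup A_2$ may carry arbitrarily little mass. This
allows us to pass to arbitrary pairs of $D$-norms.

\begin{theorem}\label{thm:affine}
Let $d\ge3$ and let $B\subset\D$ be open and convex. Every isometry $\Phi$
from $B$ onto a convex subset of a normed space is affine.
\end{theorem}

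\begin{proof}
For $P,Q\in B$, the triangle inequality in the normed space shows that
$\Phi^{-1}((\Phi(P)+\Phi(Q))/2)$ is a convex midpoint of $P$ and $Q$ relative
to $B$.

Let $P,Q\in B$ be discrete. Put $\sigma:=Q-P$, let $F_0$ be the union of the
two supports and a frame, and take $F$ from Proposition \ref{prop:unique}. By
Lemma \ref{lem:discrete} there is $N\in\D$ with support $F$. For small
$\lambda>0$ the measures
\[
L_t:=(1-\lambda)(P+t\sigma)+\lambda N,\qquad 0\le t\le1,
\]
belong to $B$ and have support $F$. For every $t\in(0,1)$, Proposition
\ref{prop:unique} gives
\[
\Phi(L_t)=\tfrac12\big(\Phi(L_{t-s})+\Phi(L_{t+s})\big)
\quad\text{for all sufficiently small }s>0.
\]
A continuous real function with this property is affine. Indeed, after
subtracting its chord, a positive maximum leads to a contradiction at the
largest maximizer, and a negative minimum is excluded in the same way.
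Applying continuous linear functionals we see that $t\mapsto\Phi(L_t)$ is
affine. Letting $\lambda\downarrow0$ shows that $\Phi$ is affine on the
segment from $P$ to $Q$. The discrete measures are dense in $B$, and the
assertion follows.
\end{proof}

In the terminology of \citet{mo20}, the set $B$ has the strong Mankiewicz
property. For $d=2$, the quantile function of $Z_1$ maps $(\D_2,d_W)$, up to a
constant factor, isometrically onto a convex subset of $L_1[0,1]$, and this
map is not affine. Theorem \ref{thm:affine} shows that such a quantile
representation has no counterpart for $d\ge3$, whatever the ground metric, not
even on a small ball.

\section{Affine Maps and Permutation Matrices}\label{sec:affine}

In this section primes indicate objects that belong to $\D_{d'}(\varrho')$. We
use two simple facts about $\cM$. First, the masses of an element of $\cM$ can
be prescribed at any finite set of points, because the mean can be corrected
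on a frame that avoids this set. Secondly,
\begin{equation}\label{eq:linear}
\int g\,d\mu=0\text{ for all }\mu\in\cM\quad\Longrightarrow\quad
g\text{ is the restriction of a linear map.}
\end{equation}
To see this, expand $\bfx=\sum_ic_i(\bfx)\bfb_i$ in a frame and take
$\mu=\delta_{\bfx}-\sum_ic_i(\bfx)\delta_{\bfb_i}$.

\begin{prop}\label{prop:permutation}
Let $d,d'\ge2$, and let $B\subset\D_d(\varrho)$ and
$B'\subset\D_{d'}(\varrho')$ be nonempty, open and convex. If $\Phi:B\to B'$
is an affine homeomorphism, then $d'=d$, $S'=S$, and $\Phi=M_*$ on $B$ for a
permutation matrix $M$.
\end{prop}

\begin{proof}
There is a linear bijection $T$ between the linear spans of $B-B$ and $B'-B'$
with $\Phi(P)-\Phi(Q)=T(P-Q)$. For $P\in B$ it maps the cone
\[
C(P):=\set{\mu:\ P+\varepsilon\mu\in B\text{ for some }\varepsilon>0}
\]
onto the corresponding cone $C'(\Phi(P))$. As $B$ is open, the linear space
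$C(P)\cap(-C(P))$ consists of all measures $g\,dP$ with bounded $g$ and
$\int\bfx g(\bfx)\,P(d\bfx)=\bfzero$. It has finite dimension iff $P$ is
discrete. Hence $P$ is discrete iff $\Phi(P)$ is. In this case we have
$T\cM(F)=\cM'(F')$ for the supports $F$ and $F'$ of the two measures. By Lemma
\ref{lem:discrete}, every finite set lies in the support of a discrete element
of $B$, and likewise for $B'$. Therefore $T\cM=\cM'$.

Call a discrete $P\in B$ \emph{regular} if $F$ spans $\R^d$ and $F'$ spans
$\R^{d'}$. The support of an arbitrary $P$ spans $\R^d$ iff
$\det\int\bfx\bfx^\intercal P(d\bfx)>0$. This defines an open subset of $B$,
which is dense because we can mix with the uniform distribution on a frame.
The same is true in $B'$, and $\Phi$ is a homeomorphism. By Lemma
\ref{lem:discrete}, the regular $P$ are thus dense in $B$, and we can make
either $F$ or $F'$ avoid a given finite set.

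Let $P$ be regular. Restriction to $S\setminus F$ identifies $\cM/\cM(F)$ with
the space of all discrete signed measures on $S\setminus F$. A measure
$\mu\in\cM$ belongs to $C(P)$ iff its restriction is nonnegative. So $T$
induces a linear bijection between the discrete signed measures on
$S\setminus F$ and on $S'\setminus F'$, which maps the cone of nonnegative
measures onto the cone of nonnegative measures. The extreme rays of these
cones are spanned by the Dirac measures. We obtain a bijection
$\phi:S\setminus F\to S'\setminus F'$ and numbers $a(\bfx)>0$ with
\begin{equation}\label{eq:weights}
(T\mu)(\{\phi(\bfx)\})=a(\bfx)\,\mu(\{\bfx\}),\qquad \mu\in\cM.
\end{equation}
Since the masses of $T\mu\in\cM'$ at two points can be prescribed,
\eqref{eq:weights} determines $\phi(\bfx)$ and $a(\bfx)$. They are therefore
independent of $P$. Varying $P$, we get a bijection $\phi:S\to S'$ and a
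positive function $a$ on $S$ such that \eqref{eq:weights} holds for all
$\bfx\in S$. Moreover, $\phi(F)=F'$ for every regular $P$.

From $T\mu\in\cM'$ we conclude that
$\int a(\bfx)\phi(\bfx)\,\mu(d\bfx)=\bfzero$ for $\mu\in\cM$. By
\eqref{eq:linear} there is a matrix $M$ with
\[
a(\bfx)\phi(\bfx)=M\bfx,\qquad \bfx\in S.
\]
This matrix maps the cone over $S$ bijectively onto the cone over $S'$. Both
cones have interior points, so $M$ is invertible and $d'=d$. Taking closures,
$M$ maps $[0,\infty)^d$ onto itself and hence permutes the coordinate axes.

Given a regular $P$, choose a regular $Q$ whose support is disjoint from $F$.
Then $\Phi(Q)$ has no mass on $F'=\phi(F)$, and \eqref{eq:weights} with
$\mu=P-Q$ gives
\[
\Phi(P)=\sum_{\bfx\in F}a(\bfx)P(\{\bfx\})\,\delta_{\phi(\bfx)}.
\]
Taking means on both sides yields $\bfone=M\bfone$. Thus $M$ is a permutation
matrix. It follows that $a=1$, $\phi(\bfx)=M\bfx$, $S'=S$ and $\Phi(P)=M_*P$.
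By continuity the last equation extends to all $P\in B$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $P\in U$. For a small radius, the open balls $B$ around $P$ and $B'$
around $\Phi(P)$ lie in $U$ and $\Phi(U)$, respectively. Then $\Phi(B)=B'$,
and both balls are convex. Theorem \ref{thm:affine} and Proposition
\ref{prop:permutation} show that $d'=d$, $S'=S$ and $\Phi=M_*$ on $B$. Every
$\mu\in\cM$ is a multiple of the difference of two elements of any given ball.
Hence $M$ is determined by the values of $\Phi$ on any smaller ball. As $U$ is
connected, $M$ does not depend on $P$.

For the same reason we have $\norm{M_*\mu}_{\varrho'}=\norm\mu_\varrho$ for
all $\mu\in\cM$. Put
$k(\bfx,\bfy):=\varrho'(M\bfx,M\bfy)-\varrho(\bfx,\bfy)$. Let $\bfy$ be in the
relative interior of $S_d$, and let $N$ be a discrete probability measure on
$S$ with mean $\bfy$. The choice $\mu=N-\delta_{\bfy}$ gives
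$\int k(\bfx,\bfy)\,N(d\bfx)=0$. Every finite subset of $S$ lies in the
support of such an $N$, so their differences span $\cM$. By \eqref{eq:linear}
the function $k(\cdot,\bfy)$ is linear, and by continuity this holds for all
$\bfy\in S$. Being symmetric, $k$ is the restriction of a symmetric bilinear
form. Its quadratic form vanishes on the cone over $S$, and so $k=0$.
\end{proof}

The image of $\Phi$ has to be open. Indeed, the doubly stochastic map
$\bfZ\mapsto(\bfZ+\bfone)/2$ halves $d_W$, so it preserves distances if the
ground metric of the target space is doubled. For the metric of \citet{afz15}
we obtain the following consequences.

\begin{cor}\label{cor:dW}
Let $d\ge3$, $d'\ge2$, and equip $\D_d$ and $\D_{d'}$ with $d_W$.
\begin{enumerate}
\item[(i)] Suppose that an open ball around $\norm\cdot_{D_1}\in\D_d$ can be
mapped isometrically onto an open ball around $\norm\cdot_{D_2}\in\D_{d'}$,
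center to center. Then $d'=d$, and the two norms differ only by a permutation
of the coordinates.
\item[(ii)] The distance preserving maps of $\D_d$ into itself are exactly the
$d!$ maps $M_*$, where $M$ is a permutation matrix.
\item[(iii)] For each $\eta>0$ there is $\varepsilon=\varepsilon(d,\eta)>0$
with the following property. If $A\subset\D_d$ is $\varepsilon$-dense and
$\Psi:A\to\D_d$ changes no distance by more than $\varepsilon$, then
$\sup_{P\in A}d_W(\Psi(P),M_*P)\le\eta$ for some permutation matrix $M$.
\end{enumerate}
\end{cor}

\begin{proof}
Part (i) is a special case of Theorem \ref{thm:main}. So is (ii), because
$\D_d$ is compact and a distance preserving map of a compact metric space into
itself is onto. If (iii) fails for some $\eta$, take counterexamples $\Psi_n$
with $\varepsilon=1/n$. Along a subsequence, the closures of their graphs
converge in the Hausdorff metric of $\D_d\times\D_d$. The limit is the graph
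of a distance preserving map defined on all of $\D_d$. By (ii) this map is
some $M_*$, which contradicts the choice of $\Psi_n$.
\end{proof}

By part (iii), the matrix of pairwise distances of a sufficiently dense finite
family of $D$-norms identifies all its members approximately, up to one common
permutation of the coordinates.

\section{The Bivariate Case}\label{sec:bivariate}

A normed generator in dimension two has the form $\bfZ=2(X,1-X)$. We identify
$\D_2$ with the distributions of $X$, i.e., with the probability measures on
$[0,1]$ with mean $1/2$. If $P$ and $Q$ have df $F$ and $G$, then
\begin{equation}\label{eq:onedim}
W(P,Q):=\tfrac14\,d_W(P,Q)=\int_0^1\abs{F-G}=\int_0^1\abs{F^{-1}-G^{-1}}.
\end{equation}
The norms $\norm\cdot_\infty$ and $\norm\cdot_1$ correspond to
$P_\infty:=\delta_{1/2}$ and $P_1:=(\delta_0+\delta_1)/2$. Permuting the
coordinates replaces $X$ by $1-X$; we call this map the \emph{swap}.

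\citet{gtv20} observed that exchanging df and quantile function is an isometry
of the space of all distributions on $[0,1]$, the \emph{flip}
$P\mapsto P^\flat$. It leaves $\D_2$ invariant, since
$\int_0^1F=\int_0^1F^{-1}=1/2$. Its effect on the norm is as follows. The
Pickands function of $P$ is
\[
A(t):=\norm{(1-t,t)}_D=1-t+2\int_0^tF,\qquad 0\le t\le1.
\]
As $\int_0^sF^{-1}=\max_{0\le t\le1}(st-\int_0^tF)$, the Pickands function of
$P^\flat$ is the Legendre-type transform
\[
A^\flat(s)=1+\max_{0\le t\le1}\big(st+(1-s)(1-t)-A(t)\big).
\]
The flip reverses the order of $D$-norms and exchanges $\norm\cdot_1$ and
$\norm\cdot_\infty$. It turns the generator constant $m=\norm{\bfone}_D$ of a
symmetric $D$-norm into $3-m$. The bivariate Dirichlet $D$-norm with parameter
one, see \citet[Section 4]{afz15}, is a fixed point, because $X$ is uniformly
distributed in that case.

\begin{theorem}\label{thm:bivariate}
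There are exactly four distance preserving maps of $(\D_2,d_W)$ into itself:
the identity, the swap, the flip, and the composition of swap and flip.
\end{theorem}

Step 2 of the proof adapts a device of \citet{gtv20}, who recognize special
pairs of measures by the diameter of their set of metric midpoints.

\begin{proof}
The four maps are distinct, and they are isometries by \eqref{eq:onedim}. Let
$\Phi$ be any distance preserving map of $\D_2$ into itself. It is onto by
compactness.

\emph{Step 1.} For $x,y\in[0,1]$ we have $\abs{x-y}\le x+y-2xy$, with equality
only if $x$ or $y$ lies in $\{0,1\}$. The independent coupling thus shows that
$W(P,Q)\le1/2$, and equality requires that one of the two measures is $P_1$.
Further, $W(P_1,Q)=\int_0^1\abs{G-1/2}$ equals $1/2$ iff $Q=P_\infty$. Hence
$\Phi$ preserves the set $\{P_1,P_\infty\}$. After composing with the flip if
necessary, $\Phi$ fixes both measures.

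We describe $P$ by its tails
\[
p_-(s):=P([0,\tfrac12-s]),\qquad p_+(s):=P([\tfrac12+s,1]),\qquad 0<s\le\tfrac12 .
\]
They are nonincreasing and left-continuous, and they have the common integral
$\kappa(P)=W(P,P_\infty)/2$. If $Q$ has tails $q_\pm$, put
\[
\Sigma(P,Q):=\int\min(p_-,q_-)+\int\min(p_+,q_+)
=\kappa(P)+\kappa(Q)-\tfrac12W(P,Q).
\]
Both $\kappa$ and $\Sigma$ are invariant under $\Phi$.

\emph{Step 2.} Let $\mathcal R$ be the set of $P\ne P_\infty$ for which each
tail takes only one positive value. Let $P\neq P_\infty$ be arbitrary and
$\kappa=\kappa(P)$. The metric midpoints of $P_\infty$ and $P$ are given by
all pairs of nonincreasing functions $0\le q_\pm\le p_\pm$ with integral
$\kappa/2$. We claim that $P\in\mathcal R$ iff $\Sigma(Q,Q')\ge\kappa/2$ for
any two such midpoints.

Consider one tail $p$. If $p=m1_{(0,s]}$, then $\kappa=ms$, and Chebyshev's
integral inequality gives
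\[
\int\min(q,q')\ge\frac1m\int_0^sqq'\ge\frac1{ms}\int q\int q'=\frac\kappa4
\]
for any two admissible functions $q,q'$. For general $p$ take $q=p1_{(0,s]}$
and $q'=\min(p,m)$, with $s$ and $m$ such that both have integral $\kappa/2$.
With respect to the probability density $p/\kappa$, the interval $(0,s]$ has
mass $1/2$, and the nondecreasing function $q'/p$ has mean $1/2$. Hence
$\int\min(q,q')=\int_0^sq'\le\kappa/4$. Equality forces $q'/p=1/2$, that is,
$p=2m$ almost everywhere on $\{p>0\}$. This proves the claim, and therefore
$\Phi(\mathcal R)=\mathcal R$.

\emph{Step 3.} Fix $\kappa\in(0,1/4)$ and put $\alpha:=2\kappa$,
$\beta:=1-2\kappa$. The elements of $\mathcal R$ with this value of $\kappa$
are the measures $R(m_-,m_+)$ with tails $m_\pm1_{(0,\kappa/m_\pm]}$, where
$m_\pm\ge\alpha$ and $m_-+m_+\le1$. We have
\[
\frac1\kappa\,\Sigma\big(R(m_-,m_+),R(n_-,n_+)\big)
=\frac{\min(m_-,n_-)}{\max(m_-,n_-)}+\frac{\min(m_+,n_+)}{\max(m_+,n_+)}.
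\]
The minimum $2\alpha/\beta$ is attained only by the pair $R(\alpha,\beta)$,
$R(\beta,\alpha)$. So $\Phi$ either fixes or exchanges these two measures. By
continuity, the same alternative holds for all $\kappa\in(0,1/4)$. After
composing with the swap if necessary, they are fixed. For $R=R(m_-,m_+)$ the
map $\Phi$ then preserves the two quantities
\[
\frac{\Sigma(R,R(\beta,\alpha))}{\Sigma(R,R(\alpha,\beta))}=\frac{m_-}{m_+},
\qquad
\frac{\Sigma(R,P_1)}\kappa=\min\Big(1,\frac1{2m_-}\Big)+\min\Big(1,\frac1{2m_+}\Big).
\]
They determine $(m_-,m_+)$ if $\max(m_-,m_+)>1/2$. In particular, $\Phi$ fixes
$R(m,1-m)$ for all $m\ne1/2$ and $0<\kappa\le\min(m,1-m)/2$.

\emph{Step 4.} Let $P\in\D_2$ and $Q:=\Phi(P)$. Fix $s\in(0,1/2)$ and put
$m:=1/(1+2s)>1/2$. By Step 3, the function
\[
\kappa\mapsto\int_0^{\kappa/m}\min(p_-,m)+\int_0^{\kappa/(1-m)}\min(p_+,1-m),
\qquad 0<\kappa\le\frac{1-m}2=sm,
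\]
does not change when $p_\pm$ is replaced by $q_\pm$. Markov's inequality for
$1-X$ shows that $p_-(s)\le m$ and $q_-(s)\le m$. Taking left derivatives at
$\kappa=sm$, we find
\[
\frac{p_-(s)-q_-(s)}m
=\frac{\min(q_+(\frac12),1-m)-\min(p_+(\frac12),1-m)}{1-m}.
\]
The right-hand side is either nonnegative for all $s$ or nonpositive for all
$s$. Since $p_-$ and $q_-$ have the same integral, they coincide. By symmetry
$p_+=q_+$, and so $\Phi(P)=P$.
\end{proof}

Together with Corollary \ref{cor:dW}, this shows that an isometry of
$(\D_d,d_W)$ can exchange independence and complete dependence if and only if
$d=2$.

\section{Wasserstein Spaces Without a Constraint on the Mean}\label{sec:full}

For a separable metric space $\mathcal X$ let $\mathcal W_1(\mathcal X)$ be
the space of all Borel probability measures on $\mathcal X$ with finite first
moment, equipped with the Wasserstein distance of order one. The argument of
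Section \ref{sec:midpoints} gives the following by-product, in which the only
assumption on $\mathcal X$ is a topological one. Special cases are contained
in the work cited in Section \ref{sec:intro}.

\begin{theorem}
Let $\mathcal X$ and $\mathcal Y$ be separable metric spaces. Suppose that
$\mathcal X$ is homeomorphic to a connected manifold of dimension at least
two, with or without boundary, or to a convex subset of a normed space that is
not contained in a line. Then every isometry of $\mathcal W_1(\mathcal X)$
onto $\mathcal W_1(\mathcal Y)$ is the push-forward by an isometry of
$\mathcal X$ onto $\mathcal Y$.
\end{theorem}

\begin{proof}
In the convex case, a finite set $F_0$ lies in a finite-dimensional convex
subset of dimension at least two, and arcs with property \eqref{eq:arcs} are
obtained as before. In the manifold case this applies to every finite set of
interior points, because such a set lies in an open subset homeomorphic to a
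Euclidean space. In both cases the measures supported by such sets $F_0$ are
dense in $\mathcal W_1(\mathcal X)$.

Now let $\cM(F)$ denote the signed measures on $F$ with total mass zero. The
balls $K_j$ and the points $\bfw_j$, $\bfv_i$ in the proof of Lemma
\ref{lem:routes} served only to adjust the mean of $\tau_j$, and we omit them.
The rest of that proof and the proof of Proposition \ref{prop:unique} use no
property of the underlying space other than \eqref{eq:arcs}. In the proof of
Theorem \ref{thm:affine} we omit the frame and let $N$ be uniform on $F$. It
follows that every isometry $\Phi$ of $\mathcal W_1(\mathcal X)$ onto
$\mathcal W_1(\mathcal Y)$ is affine.

The extreme points of both spaces are the Dirac measures. Hence
$\Phi(\delta_x)=\delta_{\phi(x)}$ for an isometry $\phi$ of $\mathcal X$ onto
$\mathcal Y$. Being affine, $\Phi$ agrees with the push-forward by $\phi$ on
the discrete measures, and by continuity everywhere.
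\end{proof}

\end{document}
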